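# Rare-Event Estimation for Markov Chains in Polynomial Time and Sublinear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a Markov chain with at most $d$ states, given by a simulator that reports successor states, transition probabilities and costs in words of at most $2^{\sqrt{\log d}}$ bits. We show that the expected total cost before termination can be computed to small relative error, deterministically, in time polynomial in $d$ and with $d/2^{\sqrt{\log d}}$ bits of memory. The answer may be exponentially small and the time to termination exponentially large. Within the same memory, the zero variance change of measure can be simulated exactly, in expected polynomial time per transition. We also determine the trade-off between time, memory and rarity. Suppose that the expected cost is at least $d^{-r}$, that mean termination times are at most $d^r$, with $r\ge2$, and that words have $\lceil\log^2 d\rceil$ bits. With $d/\rho$ bits of memory, where $2\le\rho\le d^{1-\delta}$ for a fixed $\delta>0$, the least worst-case time of a randomized algorithm is $d^{\Theta(1)}\rho^{\Theta(\log\min(\rho,r))}$.

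## 1 Introduction

In this paper we ask how much memory is needed to estimate, with small relative error, the expected cost that a finite Markov chain accumulates before it terminates. Overflow probabilities, mean times to failure and stationary probabilities all reduce to this quantity. For a chain with $d$ states, naive simulation stores one state but may need time exponential in $d$. Standard linear solvers need polynomial time but store at least one number per state.

Adaptive importance sampling learns the zero variance change of measure while it simulates (Booth 1985, Kollman et al. 1999). Ahamed, Borkar and Juneja (2006) update this measure at every transition, and place their method between simulation and numerical solution. They identify two difficulties. Their scheme stores an estimate for every state it visits, which they regard as unavoidable for any scheme that learns the zero variance measure. It also slows down sharply on mean hitting times, because the learned measure avoids the terminal set.

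We determine how much of this storage is necessary, for probabilities and mean hitting times alike. Let $\rho_0=2^{\sqrt{\log d}}$. The following results hold in the simulator model of Section 2.1, with words of at most $\rho_0$ bits.

1. For every chain, polynomial time and $d/\rho_0$ bits suffice to compute the expected cost to relative error $2^{-\rho_0}$ (Theorem 1). This is far less than one bit per state. The same memory suffices to generate exact zero variance transitions in expected polynomial time (Corollary 1).

2. If the answer is at least $d^{-r}$ and mean termination times are at most $d^r$, then naive simulation takes time $d^{O(r)}$. With $d/\rho\ge d^\delta$ bits, time $d^{O(1)}\rho^{O(\log r)}$ suffices (Theorem 2).

3. When states have names of at least $\log^2d$ bits, the better of our two algorithms is optimal up to constants in the exponents (Theorem 3).

The closest earlier work concerns directed reachability, which is the problem of deciding whether a hitting probability is positive. Barnes et al. (1998) solve it in polynomial time with $d/2^{\Theta(\sqrt{\log d})}$ bits. To our knowledge this is still the best bound. Chmel et al. (2026) and Edenhofer (2026) give versions with catalytic memory, and the latter also counts walks of a prescribed length. Hitting probabilities can be computed exactly with $O(\log^2d)$ bits, but in time $d^{O(\log d)}$ (Borodin, Cook and Pippenger 1983). Nisan (1994) and Ahmadinejad et al. (2020) give small-memory estimates with *additive* error for walks of *bounded length*. We know of no earlier polynomial time algorithm that achieves relative error on all chains with $o(d)$ bits.

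For lower bounds, Edmonds, Poon and Achlioptas (1999) show that the trade-off of Barnes et al. is nearly optimal in the pebbling model of Poon (1993). Their exponent loses a factor $\log\log d$ when the memory is $d^{1-o(1)}$. Theorem 3 follows their strategy of measuring progress in a recursively built graph, and we prove it in the form we need. The algorithms are our main contribution.

Two things separate estimation from reachability. A shortest path has fewer than $d$ steps and meets a random set of landmarks regularly, whereas a Markov chain can spend exponential time in a trap that contains no landmark. Moreover, the transition probabilities between landmarks can be exponentially small, and we cannot afford to compute enough digits to see them all. We handle the first problem with a local rule that, from any state, reaches a landmark or terminates with appreciable probability in a single jump. For the second, we prove that the transitions too small to be seen have negligible *relative* effect on every value, however ill-conditioned the chain is.

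Section 2 gives the model, the existing tools and the algorithm. Section 3 contains the theorems and their proofs, Section 4 discusses their scope, and Section 5 concludes. Logarithms are to base 2, $\|\cdot\|$ is the sup-norm or its induced matrix norm, and $d$ is always sufficiently large. Implied constants may depend on a fixed $\delta\in(0,1)$.

## 2 Background and the Proposed Algorithm

### 2.1 Notation

Let $(X_n)$ be a Markov chain with transition probabilities $p_{xy}$ and costs $g(x,y)\in[0,1]$ on a set $S$ of at most $d$ states. Let $T\subset S$ be the terminal set, reachable from every state of $I=S\setminus T$, and let $\tau$ be its hitting time. The value function is
$$J^*(x)=E_x\sum_{n<\tau}g(X_n,X_{n+1}).$$
When $J^*(x)>0$, the zero variance transition probabilities are
$$p^*_{xy}=p_{xy}\,\frac{g(x,y)+J^*(y)}{J^*(x)}.$$
We want $J^*(x_0)$ for a given $x_0\in I$. For $r\ge2$, the chain has *rarity at most $r$* if $J^*(x_0)\ge d^{-r}$ and $E_x\tau\le d^r$ for all $x$.

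States are named by $w$-bit strings, and all $p_{xy}$ and $g(x,y)$ are multiples of $2^{-w}$. We assume throughout that $\log d\le w\le\rho_0$. An algorithm is given $d$, $w$ and $x_0$. It may query any string $x$ together with an index $i$. The simulator returns the $i$th successor $y$ of $x$, with $p_{xy}$ and $g(x,y)$, or reports that $x$ is terminal, has fewer successors, or is not a state. Memory is counted in bits and includes any random bits kept for reuse. The model covers importance sampling and splitting started from $x_0$, with any form of adaptation.

For the algorithms we ignore states not reachable from $x_0$, merge $T$ into one state $\Delta$, and charge $c(x)=\sum_yp_{xy}g(x,y)$ at each visit to $x$. Write $P$ for the transition matrix restricted to $I$, and $G=(\mathrm{Id}-P)^{-1}$. Then $J^*=Gc$. We also use the following quantities:

- $\mathrm{dist}(x,y)$ is the least number of transitions from $x$ to $y$.
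- $e(u,y)$, for $y\ne u$, is the probability that the chain started at $u$ reaches $y$ before returning to $u$.
- $C(u)$ is the expected cost from $u$ until return to $u$ or termination.

### 2.2 Existing small-memory techniques

We never store a matrix indexed by all the states. We represent it by a procedure that lists the nonzero entries of a requested row. A caller that needs one entry reruns the procedure and discards the others. When procedures are nested, their times multiply and their memories add.

Let $q\le d$ bound $w$, the bit lengths of the data, and the parameters $L$ and $D$ introduced below. A step is *elementary* if it uses $d^{O(1)}$ operations and calls, and $q^{O(1)}$ bits. Examples are sorting a row by name, adding matrices and multiplying a fixed number of them.

We use three published facts.

**(F1)** The determinant of an integer matrix of total bit length $n$ can be computed with $O(\log^2n)$ bits, and hence in time $n^{O(\log n)}$ (Borodin, Cook and Pippenger 1983, Berkowitz 1984).

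**(F2)** Given residues modulo at most $n$ distinct primes of $O(\log n)$ bits, the binary digits of the least nonnegative integer with these residues can be computed with $O(\log n)$ bits (Chiu, Davida and Litow 2001, Hesse, Allender and Barrington 2002).

**(F3)** For every $\ell$ there is a regular graph of constant degree on $2^{2\ell}$ vertices, with neighbors computable in time $\ell^{O(1)}$, on which a stationary walk of $t$ steps stays in any given set of density at most $1/4$ with probability at most $2^{-t}$ (see Hoory, Linial and Wigderson 2006, Sections 3 and 8).

The next two lemmas adapt the method of Barnes et al. (1998) to our model. The third is standard linear algebra.

**Lemma 1** Let $\|B\|\le1$, with entries that are multiples of $2^{-\beta}$. Let $1\le m\le d$ and $N,\beta\le d^{O(1)}$. A row of $B^N$ can be listed with $d^{O(1)}(6d/m)^{\lceil\log N\rceil}$ operations and calls, and $O(m(w+N\beta)\log 2N)$ bits. The states within $N$ transitions of a given state can be listed in the same time with $O(mw\log2N)$ bits.

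**Proof** We define a procedure whose input is $N$, a row vector $v$ with at most $m$ listed entries, and a name $z$. It returns the $m$ smallest names above $z$ that can be reached from those entries in $N$ steps, with their values in $vB^N$.

For $N=1$, scan the relevant rows and accumulate values in a table that retains the $m$ smallest such names. For $N>1$, obtain $vB^{\lfloor N/2\rfloor}$ in consecutive blocks of $m$ entries by recursive calls. For each block $v'$, call the procedure on $(\lceil N/2\rceil,v',z)$ and merge the result into the table. A name that belongs in the final table is never omitted or evicted, so its value is correct.

Each invocation makes at most $2(d/m+2)\le6d/m$ recursive calls. Starting from a unit vector, all values are multiples of $2^{-N\beta}$ in $[-1,1]$. For the last claim, use the nonzero pattern of the chain with self-loops added, and keep no values. □

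**Lemma 2** For $n\le d$, the states can be numbered consecutively, with conversion between names and numbers, using $O(dw/n)$ stored bits and elementary steps that call the second part of Lemma 1 with $N\le2n$.

**Proof** Let $\mathrm{Ball}(Z,n)$ be the set of states within $n$ transitions of $Z$. Start with $Z=\{x_0\}$. While some $u\in\mathrm{Ball}(Z,n)$ satisfies $|\mathrm{Ball}(u,n)\setminus\mathrm{Ball}(Z,n)|\ge n$, add $u$ to $Z$. Then $|Z|\le1+d/n$.

At the end every state lies in $\mathrm{Ball}(Z,2n)$. Otherwise, the state at distance $n$ on a shortest path from $Z$ to a more distant state could be added. Store $Z$, and number each state by counting the smaller names in this ball. □

Take $n=d$ and $m=1$, and apply Cramer's rule and (F1). This gives any digit of the numerator and denominator of $J^*(x_0)$ in time $d^{O(\log d)}$ with $w^{O(1)}$ bits. We call it the *slow algorithm*.

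**Lemma 3** For a terminating chain with at most $s$ interior states and dyadic data of at most $q$ bits, the value at $x_0$ can be computed to relative error $2^{-q}$ with $d^{O(1)}$ operations and calls, and $O(sw)+q^{O(1)}$ bits.

**Proof** Find and store the states reachable from $x_0$. By Cramer's rule the value is a ratio of two nonnegative integer determinants of $d^{O(1)}$ bits each. Work modulo a prime greater than $d$ with $O(\log d)$ bits. The traces of the first $s$ powers of a matrix are obtained by repeatedly multiplying unit vectors, and Newton's identities then give its determinant. This stores $O(s)$ residues. Apply (F2) with polynomially many primes, recomputing residues on demand, and divide using the leading digits. □

### 2.3 The proposed algorithm

The parameters are a power of two $L$ with $32\le L\le d-2$, a precision $D\ge\log d$, and a block size $m$.

**Step 1: choose landmarks.** Regard names as elements of the field with $2^\ell\ge d$ elements. A pair $(\alpha_0,\alpha_1)$ of field elements defines the set of $y\in I$ for which the first $\log(L/16)$ bits of $\alpha_0+\alpha_1y$ vanish. Take the pairs visited by a walk of $\lceil6\log d\rceil$ steps as in (F3). Let $K$ be the union of their sets, together with $x_0$. Thus $K$ is described by a seed of $O(\ell)$ bits. Random landmarks go back to Ullman and Yannakakis (1991), and Chmel et al. (2026) use a similar short seed for reachability.

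**Step 2: jump out of traps.** For $x\in I$, put $U_1=\{x\}$. Let $\nu_j$ be the law of the first state outside $U_j$ for the chain started at $x$. If $j<L$ and some interior state has $\nu_j$-mass at least $1/L$, let $y_j$ be the first such state by name and put $U_{j+1}=U_j\cup\{y_j\}$. Otherwise stop. This sequence does not depend on $K$.

For $x\notin K$, let $j(x)$ be the least $j$ with
$$\nu_j(K\cup\{\Delta\})\ge1/L.$$
Let $Q(x,\cdot)=\nu_{j(x)}$, and let $\bar c(x)$ be the expected cost until the chain leaves $U_{j(x)}$. By minimality, $U_{j(x)}$ contains no landmark. For $x\in K$, let $Q(x,y)=p_{xy}$ and $\bar c(x)=c(x)$.

Computing a row of $Q$ is elementary, since it only requires solving systems of size at most $L$. Exact exits from small sets are familiar in kinetic Monte Carlo (Novotny 1995). What we need from the rule above is its guarantee for every chain.

**Step 3: watch the chain on the landmarks.** Let $\sigma$ be the first positive time at which the chain is in $K\cup\{\Delta\}$. For $u\in K$ put
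$$p^K_{uv}=P_u(X_\sigma=v),\qquad c^K(u)=E_u\sum_{n<\sigma}c(X_n).$$
On $K$, this watched chain has the same $J^*$, $e$ and $C$ as the original chain.

Let $A(x,y)=Q(x,y)\mathbf 1\{y\notin K\}$ for $x,y\in I$, and let $\Gamma=\sum_{n\ge0}A^n$. No jump passes over a landmark, so
$$p^K_{uv}=(\Gamma Q)(u,v),\qquad c^K(u)=(\Gamma\bar c)(u).\tag{1}$$
By the choice of $j(x)$,
$$\|A^{n+1}\|\le(1-1/L)^n,\qquad\|\Gamma\|\le L+1.\tag{2}$$
We use (1) to compute nonnegative multiples $p'_{uv}$ and $c'(u)$ of $2^{-D-2}$ satisfying
$$0\le p^K_{uv}-p'_{uv}\le2^{-D}\quad(v\ne u),\qquad0\le c^K(u)-c'(u)\le2^{-D}.\tag{3}$$
The remaining mass in row $u$ is placed on $p'_{uu}$.

**Step 4: solve.** Apply Lemma 3 to the chain $(P',c')$, recomputing its entries whenever they are needed.

## 3 Complexity Analysis

### 3.1 The reduced chain

**Lemma 4** We have $E(|K|-1)=O(|I|\log d/L)$. With probability $1-O(d^{-2})$, both of the following hold.

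(a) The index $j(x)$ exists for every $x\in I\setminus K$.

(b) For every integer $k\ge1$, every $u\in K$ and every $y$ with $\mathrm{dist}(u,y)\ge kL$,
$$P_u(X_n=y\text{ for some }n\le\sigma)\le2^{-k}e(u,y).$$

**Proof** For one uniform pair $(\alpha_0,\alpha_1)$, the membership events are pairwise independent and have probability $16/L$. This gives the size bound.

Fix weights $a_y\in[0,1]$, $y\in I$, with sum at least $L-1$. The weight captured by one set has mean $\mu\ge15$ and variance at most $\mu$. By Chebyshev's inequality it is less than 1 with probability below $1/4$. Hence (F3) gives
$$P\Big(\sum_{y\in K}a_y<1\Big)\le d^{-6}.\tag{4}$$

To prove (a), fix $x$. If the sequence in Step 2 reaches $j=L$, apply (4) to the indicator of $\{y_1,\dots,y_{L-1}\}$. Any landmark among these states makes $j(x)$ exist. Otherwise all interior atoms of the last $\nu_j$ are below $1/L$. Then either $\nu_j(\Delta)\ge1/L$, or (4) applies to $a_y=L\nu_j(y)$. A union bound over $x$ finishes (a).

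To prove (b), for $u,x\in I$ and $y\ne u$ let $h_u(x,y)$ be the probability of reaching $y$ from $x$ without first visiting $u$ at a positive time. Let $h'_u(x,y)$ be the probability of this event with the added requirement that no intermediate state lies in $K$. If $\mathrm{dist}(x,y)\ge L$, every contributing path has at least $L-1$ distinct intermediate states. Thus (4) gives $Eh'_u(x,y)\le d^{-6}h_u(x,y)$. By Markov's inequality and a union bound over triples, with probability at least $1-2d^{-2}$,
$$h'_u(x,y)\le\frac{h_u(x,y)}{2d}\quad\text{whenever }\mathrm{dist}(x,y)\ge L.$$

Now cut a path contributing to (b) at its first visits $z_1,\dots,z_{k-1}$ to distances $L,\dots,(k-1)L$ from $u$. Put $z_0=u$ and $z_k=y$, so that $\mathrm{dist}(z_{i-1},z_i)\ge L$. The strong Markov property gives $\prod_ih_u(z_{i-1},z_i)\le e(u,y)$. The probability in (b) is therefore at most
$$\sum_{z_1,\dots,z_{k-1}}\prod_{i=1}^kh'_u(z_{i-1},z_i)\le d^{k-1}(2d)^{-k}e(u,y).\qquad\square$$

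Step 3 has a deterministic version and a faster randomized one. The latter improves a Monte Carlo estimate by residual correction (Halton 1962; see Ahmadinejad et al. 2020 for its use with small memory). It makes repeated estimates agree by the random rounding of Saks and Zhou (1999).

**Lemma 5** Suppose that Lemma 4(a) holds and $\|\bar c\|\le2^D$. A chain satisfying (3) can be listed using Lemma 1, with $\beta=10D$ and powers at most $N$, and a bounded number of nested elementary steps. We may take

(a) $N=5DL+1$, deterministically, or

(b) $N=\lceil5D/\log d\rceil$, using a randomized elementary subroutine. Outside an event of probability $1/d$ over $O(\log d)$ stored random bits, each call to this subroutine errs with probability at most $2^{-d}$.

**Proof** For any matrix $\tilde\Gamma$, put $B=\mathrm{Id}-(\mathrm{Id}-A)\tilde\Gamma$. Then $\Gamma=\tilde\Gamma+\Gamma B$, so
$$\Gamma=\tilde\Gamma\sum_{n<N}B^n+\Gamma B^N.\tag{5}$$
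We will choose $\tilde\Gamma$ with $\|\tilde\Gamma\|\le L+2$, $\|B\|\le1$ and $\|B^N\|\le2^{-5D}$.

Given such a choice, round the entries of $B$ toward zero to multiples of $2^{-\beta}$. This changes $B^n$ by at most $nd2^{-\beta}$ in norm. Evaluate the first term of (5) by Lemma 1. Since $N\le2^{2D}$, the result differs from $\Gamma$ by at most
$$(L+2)N^2d2^{-\beta}+(L+1)2^{-5D}\le2^{1-4D}.$$
Substitute it in (1), with $Q$ and $\bar c$ rounded to $\beta$ binary places. The errors are at most $2^{-D-2}$. To obtain (3), subtract $2^{-D-2}$, round down to a multiple of $2^{-D-2}$, and take positive parts.

For (a), take $\tilde\Gamma=\mathrm{Id}$. Then $B=A$ and (2) applies.

For (b), store a uniform $\theta\in\{i/(2d^3):1\le i\le d^3\}$ and define
$$\tilde\Gamma(x,y)=d^{-3}\lfloor d^3\Gamma(x,y)+\theta\rfloor.$$
Then $\|\tilde\Gamma-\Gamma\|\le d^{-2}$, so $\|B\|=\|(\mathrm{Id}-A)(\Gamma-\tilde\Gamma)\|\le1/d$. For each pair $(x,y)$, at most one $\theta$ puts $d^3\Gamma(x,y)+\theta$ within $1/(8d^3)$ of an integer. With probability at least $1-1/d$ this happens for no pair. In that case any estimate of $\Gamma(x,y)$ with error below $d^{-6}/8$ determines $\tilde\Gamma(x,y)$.

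The entry $\Gamma(x,y)$ is the expected number of visits to $y$ by the $Q$-chain started at $x$, before its first positive time in $K\cup\{\Delta\}$. Truncate runs at $d^2$ jumps and sample each jump with $O(\log d)$ bits. By (2), the resulting bias can be kept below $d^{-7}$. By Hoeffding's inequality, polynomially many runs give the required accuracy with exponentially small failure probability.

It remains to locate the nonzero entries. Such an entry has $\Gamma(x,y)\ge d^{-3}/2$, so a run visits $y$ with probability at least $d^{-6}$. To find the next nonzero column after a name $z$, make polynomially many runs, evaluate $\tilde\Gamma(x,\cdot)$ at each visited state, and keep the least name above $z$ with a nonzero value. □

The next lemma is a relative perturbation bound in the spirit of O'Cinneide (1993). It measures the change in $p_{uv}$ against $e(u,v)$, which can be far larger than $p_{uv}$. It therefore allows transitions to be deleted.

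**Lemma 6** Let $(P,c)$ be a terminating chain with at most $d$ states and value function $J$. Let $(P',c')$ be a chain on the same states, and let both cost functions be nonnegative. Suppose that $\eta d^2\le1/4$ and that, for all interior $u$ and all $v\ne u$,
$$|p'_{uv}-p_{uv}|\le\eta\,e(u,v),\qquad|c'(u)-c(u)|\le\eta\,C(u).$$
Then the second chain terminates, and its value function satisfies $|J'-J|\le3\eta d^2J$ at every state.

**Proof** Let $\varphi\ge0$ be any cost function. Put $f=G\varphi$ and $f(\Delta)=0$, and define $C_\varphi$ as $C$ with $\varphi$ in place of $c$. Then
$$C_\varphi(u)=e(u,\Delta)f(u)=f(u)/G(u,u).$$
We claim that
$$e(u,v)\,|f(v)-f(u)|\le C_\varphi(u),\qquad GC_\varphi\le df.\tag{6}$$

Let $a$ be the expected $\varphi$-cost from $v$ until the chain hits $u$ or $\Delta$, and let $s$ be the probability that it hits $\Delta$ first. Then $f(v)-f(u)=a-sf(u)$. The strong Markov property gives $e(u,v)a\le C_\varphi(u)$ and $e(u,v)s\le e(u,\Delta)$. Hence $e(u,v)(f(v)-f(u))$ is a difference of two numbers in $[0,C_\varphi(u)]$. This proves the first inequality. The second follows from
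$$(GC_\varphi)(x)=\sum_uP_x(\text{the chain visits }u)\,f(u),$$
since each term is at most $f(x)$.

Put $F=P'-P$. We have
$$(Ff)(u)=\sum_{v\ne u}(p'_{uv}-p_{uv})(f(v)-f(u)),$$
where the sum includes $v=\Delta$. By (6), $G|FG\varphi|\le\eta d^2G\varphi$. Splitting into positive and negative parts and iterating, we get for every real $\varphi$
$$G|(FG)^n\varphi|\le(\eta d^2)^nG|\varphi|.$$
Since $G\ge\mathrm{Id}$ entrywise, $\sum_n(FG)^n$ converges. Thus $\mathrm{Id}-P'$ has the inverse $G\sum_n(FG)^n$, and the second chain terminates. Moreover $|J'-Gc'|\le\frac43\eta d^2Gc'$, while (6) gives $|Gc'-J|\le\eta dJ$. These two bounds imply the result. □

### 3.2 Upper bounds

**Theorem 1** Let $w\le\rho_0\le\rho\le d^{1-\delta}$ and $2^{-\rho_0}\le\varepsilon<1$. A deterministic algorithm computes $J^*(x_0)$ to relative error $\varepsilon$ with $d/\rho$ bits of memory in time $\rho^{O(\log\rho)}$. For $\rho=\rho_0$ the time is polynomial in $d$.

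**Proof** Fix a small constant $\gamma>0$. If $\rho>d^\gamma$, use the slow algorithm. Otherwise, take $L\in[\rho^3,2\rho^3)$ and
$$k=\lceil\log(4d^2/\varepsilon)\rceil,\qquad D=(kL+2)w+k,\qquad m=\lfloor d/\rho^{20}\rfloor.$$
Number the states by Lemma 2 with $n=L$, and use these numbers as names. The seed for $K$ then has $O(\log d)$ bits. More than half of the seeds satisfy both conclusions of Lemma 4 and $|K|=O(d\log d/L)$. Fix one of them.

From any state of a set of at most $L$ interior states, the chain leaves the set within $L$ steps with probability at least $2^{-wL}$. Thus $\|\bar c\|\le L2^{wL}\le2^D$, and Lemma 5(a) applies. We check the hypotheses of Lemma 6 for the watched chain and $(P',c')$, with $\eta=2^{-k}$.

*Transitions.* If $\mathrm{dist}(u,v)<kL$, a shortest path gives $e(u,v)\ge2^{-wkL}$. By (3), the error is at most $2^{-D}\le\eta e(u,v)$. Otherwise the error is at most $p^K_{uv}$, which is at most $\eta e(u,v)$ by Lemma 4(b).

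*Costs.* If some $y$ with $c(y)>0$ has $\mathrm{dist}(u,y)<kL$, then $C(u)\ge2^{-w(kL+2)}$, and the error is at most $\eta C(u)$. Otherwise consider any $y$ with $c(y)>0$. By Lemma 4(b), the probability of reaching $y$ before $\sigma$ is at most $\eta e(u,y)$. Once at $y$, the chain makes no more visits there before hitting $K\cup\{\Delta\}$ than before hitting $\{u,\Delta\}$. Summing over $y$ gives $c^K(u)\le\eta C(u)$, which again bounds the error.

Lemma 6 gives $|J'(x_0)-J^*(x_0)|\le\frac34\varepsilon J^*(x_0)$. Step 4 therefore returns a sufficiently accurate answer.

We now count resources. We have $D=O(\rho^5)$ and $N=O(\rho^8)$, so each use of Lemma 1 takes $O(d/\rho^2)$ bits. The same bound holds for the set stored in Lemma 2 and for the vectors in Step 4. Elementary steps take $\rho^{O(1)}$ bits, which is $O(d/\rho^2)$ for small $\gamma$. There are boundedly many nested layers. Each multiplies the time by at most
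$$d^{O(1)}(6d/m)^{O(\log\rho)}=\rho^{O(\log\rho)},$$
where we used $d\le\rho^{\log\rho}$.

Finally, run the algorithm for all $d^{O(1)}$ seeds. A run that fails or exceeds these bounds returns zero. Output the median, found by recomputing the individual answers. □

**Corollary 1** Let $w\le\rho_0$. From any state $x$ with $J^*(x)>0$, a transition with law exactly $(p^*_{xy})_y$ can be generated from fair random bits, using $d/\rho_0$ bits of memory and expected time polynomial in $d$.

**Proof** Use inversion with a uniform variable. Theorem 1 with $\rho=2\rho_0$ gives the cumulative sums of the row to within $O(d2^{-\rho_0})$. The first $\lfloor\rho_0\rfloor$ bits of the variable therefore settle the outcome, except with probability $O(d^22^{-\rho_0})$.

In the exceptional case, the conditional law of the outcome given these bits has cumulative sums $a_i/a$. These are ratios of integers of $d^{O(1)}$ bits, whose digits can be obtained from the slow algorithm. Draw a uniform integer with as many digits as $a$, most significant digit first. Remember only the position and the range of indices $i$ for which $a_i$ agrees with the digits so far. Start again if the integer is at least $a$. This takes $w^{O(1)}+\rho_0^{O(1)}$ bits and expected time $d^{O(\log d)}$. Its contribution to the overall expected time is $o(1)$. □

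**Theorem 2** Let $w\le\rho_0$ and $2\le\rho\le d^{1-\delta}$. Suppose the chain has rarity at most a given $r\ge2$. A randomized algorithm computes $J^*(x_0)$ to relative error $1/d$, with probability $1-o(1)$, using $d/\rho$ bits and time $d^{O(1)}\rho^{O(\log r)}$.

**Proof** Put $\rho_1=\min(\rho,d^\gamma)$, with $\gamma>0$ small in terms of $\delta$. Theorem 1 covers the cases $\rho<\rho_0$ and $r\ge\rho_1$. In the remaining case, take $L\in[\rho_1^3,2\rho_1^3)$ and
$$D=\lceil(3r+6)\log d\rceil,\qquad m=\lfloor d/(\rho\rho_1^5)\rfloor.$$
Keep the original names. Perform Steps 1–3 for $\lceil\log\rho/\log\rho_1\rceil=O(1)$ rounds, using Lemma 5(b) and independent stored seeds. Each round acts on the chain defined by the preceding round. Then perform Step 4. Abort if the stated resources are exceeded.

With probability $1-o(1)$, every round satisfies Lemma 4(a) and reduces $s$ interior states to at most $1+s/\rho_1^{5/2}$. The last chain then has at most $2+d/\rho^{5/2}$ interior states. At most $d^{O(\log d)}$ randomized calls are made, and all are correct with probability $1-o(1)$.

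Put $H=d^{r+1}$. We show inductively that every chain in the sequence has $\|G\|\le H$ and $\|J\|\le H$. These bounds imply $\|\bar c\|\le\|J\|\le2^D$, as Lemma 5 requires. Watching a chain on $K$ increases neither norm. By (3), $\|P'-P^K\|\le2d2^{-D}$, so $\|G'\|\le2\|G\|$. On $K$ we also have
$$\|J'-J\|=\|G'(c'-c^K+(P'-P^K)J)\|\le6dH^22^{-D}\le6d^{-r-3}.$$
Both norms start at most $d^r$ and there are $O(1)$ rounds, so the induction holds. The total error is $O(d^{-r-3})$, while $J^*(x_0)\ge d^{-r}$.

Lemma 1 uses $O(m\rho_1^4)$ bits, elementary steps use $\rho_1^{O(1)}$, and the vectors in Step 4 use $O(w+dw/\rho^{5/2})$. All are $o(d/\rho)$. Since $N=O(r)$, each round multiplies the time by $d^{O(1)}\rho^{O(\log r)}$. □

### 3.3 A matching lower bound

**Theorem 3** Let $w\ge\log^2d$, $2\le\rho\le d^{1-\delta}$ and $r\ge2$. Consider a randomized algorithm that, on every chain of rarity at most $r$, makes at most $W$ queries, retains at most $d/\rho$ bits between queries, and estimates $J^*(x_0)$ within a factor 2 with probability at least $2/3$. Then
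$$\log W=\Omega\big(\log d+\log\rho\cdot\log\min(\rho,r)\big).$$
This holds even for hitting probabilities of acyclic chains.

**Proof** A path with random names, whose last transition determines the answer, requires $\Omega(d)$ queries. We may therefore assume that $\rho$ and $r$ exceed a large constant. Let $b$ be the largest power of two not exceeding $\rho^{1/8}$, and put
$$k=\lfloor\tfrac14\log\min(\rho,r)\rfloor,\qquad s=\lceil2d/\rho\rceil.$$
Let $n$ be the least power of two with $n\ge8b^3s$. Then $3^kn+3\le d/8$. We suppose that $W\le(b/32)^k$ and derive a contradiction, even when each query returns a whole row.

*Construction.* There are two terminal states, success and failure, and the cost is the indicator of entering success. A *segment* of level $j$ is a sequence of $2^j$ states, from a head to a tail. There are $3^{k-j}n$ disjoint segments of level $j$, beginning with single states at level 0.

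For $j<k$, call a fixed third of these segments *stems* and the others *candidates*. Choose a uniform injection $\psi$ from stems to candidates. Candidates outside its range are *decoys*. Independently for each stem $i$, form a list of $b$ candidates, with $\psi(i)$ in a uniform position and independent uniform decoys elsewhere. From the tail of $i$ the chain moves to the head of a uniform entry of this list. From the tail of a decoy it moves to failure. The concatenations $(i,\psi(i))$, indexed by $i$, are the segments of level $j+1$.

From $x_0$ the chain moves to the head of a uniform segment of level $k$. In the *null chain*, all tails of level $k$ lead to failure. In two alternatives, one uniformly chosen such tail instead leads to success with probability $1$ or $1/8$. Both alternatives are acyclic and satisfy $J^*(x_0)\ge b^{-2^k}/(8n)\ge d^{-r}$. All states other than $x_0$ and the terminal states receive distinct random names.

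*One level.* Fix the algorithm's random bits and run it on the null chain, stopping if it exceeds its bounds. A *configuration* is a query count together with a memory content. Fix a configuration and a level $j<k$, and consider the run from that configuration. We claim that, with probability at least $1-3\cdot2^{-s}$,

$(*)$ among the first $bs$ distinct tails of level $j$ that are queried, fewer than $32s$ are tails of level $j+1$.

A *guess* is a query of a randomly named state that has not occurred in an earlier query or answer of this run. Given the past, a query is a guess with probability at most $2d2^{-w}$. Hence there are fewer than $s$ guesses, except with probability $(2Wd2^{-w})^s\le2^{-s}$.

Now condition on the names and on the random choices at all levels other than $j$. Only $\psi$ and the lists at level $j$ remain random, and only queries of level $j$ tails depend on them. Say that querying the tail of a stem *opens* its list, and reveal the list. Say that querying the tail of a candidate *tests* it, and reveal its preimage under $\psi$ if it has one. Tails of level $j+1$ correspond to positive tests.

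Suppose a candidate is tested before it appears in an opened list. Consider the state nearest its head that has been queried so far. No predecessor of this state has been queried, so it was guessed. There are thus fewer than $s$ such tests.

Call a list entry *live* if its candidate is untested and occurs exactly once in all the opened lists together. Suppose list $i$ is open and $\psi(i)$ is untested. Then, given the history, $\psi(i)$ is uniform over the live entries of that list. To see this, note that all valid choices of $\psi$ and lists are equally likely. Exchanging two live candidates of list $i$, in $\psi$ and in the unopened lists, is a bijection on the choices consistent with the history.

A test in a list with at least $b/2$ live entries is therefore positive with conditional probability at most $2/b$. Among $bs$ tests, fewer than $12s$ are positive in this way, except with probability $(2\mathrm e/12)^{12s}\le2^{-s}$.

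The first $bs$ openings reveal at most $b^2s$ entries. There are at least $n$ decoys, so each entry repeats an earlier one with conditional probability at most $b^2s/n\le1/(8b)$. Except with probability $(\mathrm e/8)^{bs}\le2^{-s}$, there are fewer than $bs$ repeats. Repeats and tests then leave at most $3bs$ entries that are not live. At most $6s$ lists fall below $b/2$ live entries, and each yields at most one positive test. In total there are fewer than $s+12s+6s$ positive tests, which proves $(*)$.

*All levels.* There are at most $W2^{d/\rho+1}$ configurations. Since $s\ge2d/\rho\ge2d^\delta$, with probability $1-o(1)$ property $(*)$ holds for all configurations and levels. Any stretch of the computation that queries $32s$ distinct tails of level $j+1$ then splits into $b/32$ stretches that each query $32s$ distinct tails of level $j$. By induction, querying $32s$ tails of level $k$ takes more than $(b/32)^k\ge W$ queries.

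The special tail is therefore queried with probability at most $32s/n+o(1)<1/10$. Until it is queried, the runs on the null chain and on the two alternatives coincide. The answers for the alternatives differ by a factor 8, so the algorithm cannot succeed on both with probability $2/3$. □

## 4 Discussion and Extensions

1. **The trade-off:** Let $\log^2d\le w\le\rho_0$ and $2\le\rho\le d^{1-\delta}$. For any relative error between $1/d$ and $1/2$, Theorems 1–3 show that the least worst-case time at rarity $r$ is
$$d^{\Theta(1)}\rho^{\Theta(\log\min(\rho,r))}.$$
In this range, polynomial time is possible exactly when $\log\rho\cdot\log\min(\rho,r)=O(\log d)$. A table with an entry for every state is thus never necessary. On the other hand, $d^{1-o(1)}$ bits are necessary as soon as $r\to\infty$, which is where naive simulation stops being polynomial. In this weaker form, the view of Ahamed, Borkar and Juneja (2006) is correct.

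2. **Function approximation:** Those authors suggest a compact representation of $J^*$ as a remedy. In the chains of Theorem 3, $J^*$ is nonzero at only $2^k+1\le r$ states and the zero variance measure follows a single path. The memory is needed to find this measure, although it is easy to store. A short description of $J^*$ is therefore not enough by itself.

3. **Other performance measures:** Taking $g\equiv1$ gives mean hitting times. For an irreducible chain, split a state into an initial and a terminal copy. Its stationary probability is the reciprocal of the resulting mean hitting time, and the average cost is a ratio of two values of $J^*$. Theorem 1 covers both, with no assumption on the mixing time.

4. **Limitations:** The polynomials in our bounds have large degree, and we make no claim of practical efficiency. Corollary 1 bounds the work per transition, not the length of a zero variance path. Theorem 3 uses long names, so it does not apply when the states can be enumerated freely. The upper bounds do apply in that setting. There, a polynomial time algorithm with $d/2^{\omega(\sqrt{\log d})}$ bits would improve on Barnes et al. (1998) for reachability.

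## 5 Conclusion

In the simulator model, estimating a rare-event probability or a mean hitting time of an arbitrary finite chain has the same worst-case time–memory trade-off as directed reachability, up to constants in the exponents. Traps and exponentially small probabilities do not change it. Two questions remain. We do not know whether Theorem 2 holds with $d^{o(1)}$ memory, or whether the exact value of $J^*(x_0)$ can be computed in polynomial time with $o(d)$ bits.
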